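\documentclass[aps,pra,amsmath,onecolumn,amssymb]{revtex4-2}
\usepackage{hyperref}
\newcommand{\ri}{{\rm i}}
\newcommand{\cO}{{\cal O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Quantum Data-Fitting with Many Models at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a quantum algorithm that estimates the least-squares fit quality of $K$ models simultaneously, each within additive error $\delta$. The models are sets of columns of an $s$-sparse matrix of norm at most one, arranged in $w$ nested sequences. The algorithm makes $\cO(w\sqrt s\,\Lambda\,\delta^{-1}\log^{5/2}(2K))$ matrix queries and needs only copies of the data state. Here $\Lambda$ is a supplied bound on the variation of the fit parameters along each sequence. The usual condition-number bound is always a valid choice, but neither good conditioning nor full rank is required. Exponentially many nested models therefore cost about as much as one. We also prove worst-case lower bounds, for parameters above absolute constants. For block-encoded matrices, where the factor $\sqrt s$ is absent, the query count is optimal, including the exponent $5/2$, when $w^2\le K\le\delta^{-\cO(1)}$ and $\Lambda\ge6\sqrt w$. For sparse matrices it is optimal up to the logarithmic factor when $w\le\min\{s,\Lambda^2/2\}$.
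\end{abstract}
\maketitle

A least-squares fit is seldom performed just once. The degree of a polynomial, the cutoff of a Fourier series and the size of a basis set are all chosen by enlarging a model step by step and watching the residual fall. Often several such sequences of models compete. The object of interest is then the whole table of residuals, which shows where further parameters stop being useful.

Wiebe, Braun and Lloyd~\cite{WBL} showed that a quantum computer can obtain one entry of this table for an exponentially large data set. Their method rests on the linear-systems algorithm of~\cite{HHL}. It estimates the fit quality within $\delta$ using $\tilde\cO(\log(N)s^3\kappa^4/(\epsilon\delta^2))$ queries, where $N$ is the number of data points, $s$ the sparseness, $\kappa$ the condition number and $\epsilon$ the error in an intermediate state. Later work brought in amplitude estimation~\cite{Wang} and block-encodings~\cite{CGJ}. Given a circuit that prepares the data, singular value transformation~\cite{GSLW} solves the problem with $\cO(\kappa\delta^{-1}\log(1/\delta))$ block-encoding queries. Apers, Roland and Zhang~\cite{ARZ} recently obtained the optimal error dependence for the closely related task of estimating witness sizes of span programs. Bravo-Prieto, Harrow and Kothari~\cite{BHK} and Berry \emph{et al.}~\cite{BRSL} reduced the price of sparse access to $\sqrt s$. Together these tools give about $\sqrt s\kappa/\delta$ queries for one model.

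For many models, the best approach we know from this literature is to treat them separately. Along a nested sequence the residual is monotone, so bisection determines all $K$ residuals from $\cO(\delta^{-1}\log K)$ of them, at a total cost $\tilde\cO(\sqrt s\kappa/\delta^2)$. Algorithms for many observables~\cite{HWM} save state preparations, but they still pay for the implementation of each observable.

Here we reduce the cost of a nested sequence from $\delta^{-2}$ to $\delta^{-1}$, up to logarithms, and determine the logarithmic factor exactly in a wide parameter range. The algorithm uses only copies of the data state, which is the form of input assumed in~\cite{WBL}. It replaces the condition number by a quantity that remains finite for redundant fit functions. For a general family of models, the cost is governed by the number of nested sequences needed to cover the family, and we show that a linear dependence on this number cannot be avoided in general.

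\emph{Least-squares fitting with many models}---
Let $y\in\mathbb C^N$ be a unit vector of data. Let $F$ be the $N\times M$ matrix whose columns hold the values of $M$ fit functions at the data points, scaled so that $\|F\|\le1$. Norms are Euclidean for vectors and spectral for matrices. A \emph{model} is a set $T$ of columns. If $P_T$ projects onto their span, the least squared error attainable in the model is
\begin{equation}
E_T=\|(1-P_T)y\|^2 .
\end{equation}
The squared overlap between the data and the normalized best fit, which is estimated in~\cite{WBL}, equals $1-E_T$.

A \emph{chain} is a sequence $T_1\subseteq\dots\subseteq T_d$ of models. We are given $K$ models divided into $w$ chains. By Dilworth's theorem, any family can be divided so that $w$ is the largest number of pairwise incomparable models in it.

Within a chain we write $P_m$ and $E_m$ for the projector and error of $T_m$. Let $\lambda_m\in\mathbb C^M$ be any optimal parameter vector, so that $\lambda_m$ is supported on $T_m$ and $F\lambda_m=P_my$. Put $T_0=\emptyset$, $P_0=0$ and $\lambda_0=0$. Our assumption is that a number $\Lambda\ge1$ is known such that, for each chain,
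\begin{equation}\label{eq:Lambda}
\Big\|\sum_{m=1}^d c_m(\lambda_m-\lambda_{m-1})\Big\|\le\Lambda\qquad\text{for all complex }c_m\text{ with }|c_m|\le1 .
\end{equation}
For a single model this says that $\|\lambda_1\|\le\Lambda$.

To compare $\Lambda$ with the condition number, set $P_{d+1}=1$ and split the data into the orthogonal pieces
\begin{equation}
y_j=(P_j-P_{j-1})y,\qquad p_j=\|y_j\|^2,\qquad j=1,\dots,d+1 .
\end{equation}
The matrix $F$ maps the vector in~\eqref{eq:Lambda} to $\sum_mc_my_m$, whose norm is at most one. Hence $\Lambda=\kappa$ is valid under the hypothesis $\kappa^{-2}\le F^\dagger F\le1$ used in the earlier work. It can also be far too pessimistic. For orthogonal nonzero columns of any lengths, for example, $\Lambda=\max\{1,\|\lambda_d\|\}$ is valid.

We call $j$ the \emph{label} of the range of $P_j-P_{j-1}$. The errors are the tail probabilities of the label distribution:
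\begin{equation}\label{eq:tail}
E_m=\sum_{j>m}p_j .
\end{equation}
The argument has three parts. We first attach labels to the data, then estimate all the sums~\eqref{eq:tail} together, and finally prove lower bounds.\\

\emph{1. Labeling Algorithm}---
The first subroutine concerns one chain. It is exact, and we state it as a transducer, a notion recalled below.

{\flushleft\emph{Input}: A vector $\xi=\sum_jy_j\otimes\phi_j$, where the $\phi_j$ lie in an auxiliary space and $\|\phi_j\|^2\le\beta$ for all $j$, and an integer $L$ with $2^L\ge d+1$.}

{\flushleft\emph{Output}: The vector $\sum_jy_j\otimes\phi_j\otimes\ket j$.}

{\flushleft\emph{Computational Model}: The chains are known. The data are supplied as copies of $\ket y$. The matrix is supplied in one of two standard ways, with controlled and inverse queries allowed. With \emph{sparse access}~\cite{BHK,BRSL}, each row and column has a list of $s$ distinct positions that includes its nonzero entries. Unitaries $O_{\rm r}$ and $O_{\rm c}$ replace a list index in place by the corresponding position, and a third oracle returns any entry $F_{ij}$. With \emph{block-encoded access}, the oracle is a unitary $U_F$ whose top-left block is $F$. In that case we put $s=1$ in all bounds.}

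{\flushleft\emph{Cost}: At most $5\sqrt s\,\Lambda L\beta$, both for this transformation and for its reverse.}\\

\emph{Transducers}---
We use the framework of Belovs, Jeffery and Yolcu~\cite{BJY}. A \emph{transducer} is a unitary $S$ on the direct sum of a public and a private space. It first applies an oracle on a known part of the private space, and then a known unitary on the whole space. It takes the public vector $\xi$ to $\xi'$ at \emph{cost} $\|v\|^2$ if
\begin{equation}
S(\xi\oplus v)=\xi'\oplus v .
\end{equation}
The \emph{catalyst} $v$ may depend on $F$ and $y$, and it is never prepared. Known public unitaries have cost zero. We need three facts from~\cite{BJY}.

(i) Costs add in sequence. Take the direct sum of the private spaces, apply the oracle to all of them with one call, and then apply the known unitaries in order.

(ii) Costs add under substitution. Suppose a second transducer, with catalyst $v'$, reproduces the action of the oracle on $v$. Using it in place of that oracle gives a transducer with catalyst $v\oplus v'$.

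(iii) For a unit vector $\xi$, a circuit with $Q$ calls to $S$ produces $\xi'$ within Euclidean error $2\|v\|/\sqrt Q$. Prepare $Q^{-1/2}\sum_{\tau=1}^Q\ket\tau\xi$, and apply $S$ to each summand in turn, always with the same private space. The result would be exact if the private space held $v/\sqrt Q$ at the start and at the end. Omitting this vector gives the stated error.

\emph{Accessing $F$}---
Both kinds of access yield known isometries $B,C$ into a space $\cal V$ and an operator $H$ on $\cal V$ with
\begin{equation}\label{eq:factor}
F=\sqrt s\,B^\dagger HC,\qquad\|HC\|\le1,\qquad\|H^\dagger B\|\le1 .
\end{equation}
Moreover, $\cO(1)$ queries implement the reflection $R$ on ${\cal V}\oplus{\cal V}$ that equals $-1$ on the graph $\{(x,Hx)\}$ and $+1$ on its orthogonal complement. This reflection serves as the oracle of our transducers.

For a block-encoding, $B$ and $C$ append zeros, $H=U_F$, and $R(x,x')=-(U_F^\dagger x',U_Fx)$. For sparse access we use the entrywise construction of~\cite{BHK,BRSL}. Let $\hat F\ket{i,j}=F_{ij}\ket{i,j}$, with zero on padding indices, and put
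\[
B\ket i=\frac1{\sqrt s}\sum_{l=1}^s\ket{i,l},\qquad C\ket j=\frac1{\sqrt s}\sum_{l=1}^s\ket{l,j},\qquad H=\sqrt s\,O_{\rm r}^\dagger\hat FO_{\rm c}.
\]
Then $B^\dagger HC=F/\sqrt s$. The columns of $HC$ are orthogonal and have the same lengths as the columns of $F$. The same holds for $H^\dagger B$ and the rows of $F$. This proves~\eqref{eq:factor}. After conjugation by $O_{\rm c}\oplus O_{\rm r}$, the reflection $R$ splits into $2\times2$ blocks, each determined by one entry $F_{ij}$.

\emph{Reflecting about a model}---
The following is a weighted form of the effective-gap transducer of~\cite{ARZ}. Fix $m$, and write a public vector as $\xi=F\lambda+r$, where $\lambda$ is supported on $T_m$ and $P_mr=0$. We claim that $\xi$ can be taken to $(1-2P_m)\xi=r-F\lambda$ at cost at most
\begin{equation}\label{eq:reflcost}
2\sqrt s\,\big(\Lambda\|r\|^2+\|\lambda\|^2/\Lambda\big).
\end{equation}

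In the private space ${\cal V}\oplus{\cal V}$ define
\[
a=\sqrt s\,(C\lambda,HC\lambda),\qquad b=(-H^\dagger Br,Br).
\]
Then $Ra=-a$ and $Rb=b$, while $\|a\|^2\le2s\|\lambda\|^2$ and $\|b\|^2\le2\|r\|^2$. Let $\iota$ be the isometry $x\mapsto(0,Bx)$, and let $\Pi_m$ project onto the coordinates in $T_m$. The known projector
\[
Z_m=C\Pi_mC^\dagger\oplus(1-BB^\dagger)
\]
annihilates the range of $\iota$. Both $a'=a-\iota F\lambda$ and $b'=b-\iota r$ are orthogonal to that range. Equation~\eqref{eq:factor} gives $Z_ma'=a'$. Together with $\Pi_mF^\dagger r=0$, it also gives $Z_mb'=0$.

Let $\alpha^2=\sqrt s\Lambda$ and take the catalyst $v=\alpha b+a/\alpha$. Applying $R$ and then $1-2Z_m$ turns $\xi\oplus v$ into
\[
(r+F\lambda)\oplus\big[\iota(\alpha r-F\lambda/\alpha)+\alpha b'+a'/\alpha\big].
\]
The public space and the range of $\iota$ together form $\mathbb C^2\otimes\mathbb C^N$. On the factor $\mathbb C^2$, apply the reflection that fixes $(1,\alpha)$ and negates the orthogonal vector $(1,-1/\alpha)$. Both occurrences of $F\lambda$ change sign, and the result is $(r-F\lambda)\oplus v$. Since $a\perp b$, the cost obeys~\eqref{eq:reflcost}. The construction is linear, so it also applies with auxiliary registers present and with $m$ held in superposition.

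\emph{Analysis of Algorithm}---
We compute the label by binary search. Each of the $L$ steps computes a threshold $m$ from the earlier answers. It then records whether $j\le m$ in a fresh qubit, using a controlled $1-2P_m$ between two Hadamard gates. Setting $m=0$ switches the reflection off, and thresholds above $d$ need no query.

Every $y_j$ is an eigenvector of every $P_m$. The vector therefore keeps the form $\sum_jy_j\otimes\phi_j'$ with $\|\phi_j'\|^2\le\beta$, and its squared norm is at most $\beta$. Let $\Theta_j$ project the threshold register onto $m\ge j$. In~\eqref{eq:reflcost} we may take
\[
\lambda=\sum_{j\le d}(\lambda_j-\lambda_{j-1})\otimes\Theta_j\phi_j' .
\]
The complex little Grothendieck inequality~\cite{Pisier} states that vectors $x_j$ and $\psi_j$ in Hilbert spaces satisfy
\[
\Big\|\sum_jx_j\otimes\psi_j\Big\|^2\le\frac4\pi\,\max_j\|\psi_j\|^2\max_{|c_j|\le1}\Big\|\sum_jc_jx_j\Big\|^2 .
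\]
By~\eqref{eq:Lambda}, $\|\lambda\|^2\le(4/\pi)\Lambda^2\beta$. Each step thus costs at most $2(1+4/\pi)\sqrt s\Lambda\beta\le5\sqrt s\Lambda\beta$, and fact (i) gives the stated cost. The reversed search passes through vectors of the same form and obeys the same bound.\\

\emph{2. Estimating All Fit Qualities}---
This algorithm is our main result.

{\flushleft\emph{Input}: Access as above to a matrix $F$ with $\|F\|\le1$ and to copies of $\ket y$, a family of $K$ models in $w$ chains, a bound $\Lambda\ge1$ satisfying~\eqref{eq:Lambda}, and a tolerance $0<\delta\le1/2$.}

{\flushleft\emph{Output}: For each chain, a step function $m\mapsto\hat E_m$. With probability at least $2/3$, all $K$ estimates are within $\delta$ of the true errors.}

{\flushleft\emph{Query Complexity}: With $\ell=\log(2\min\{K,w/\delta\})$, the number of matrix queries is}
\begin{equation}\label{eq:main}
\cO\left(\frac{w\sqrt s\,\Lambda}{\delta}\Big[\ell^{5/2}+\ell\log(2K)\Big]\right)\subseteq\cO\left(\frac{w\sqrt s\,\Lambda}{\delta}\log^{5/2}(2K)\right).
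\end{equation}
The number of copies of $\ket y$ is $\cO(w\delta^{-2}\log(2w))$.\\

\emph{Algorithm}---
Labeling $\delta^{-2}$ copies one by one would be too expensive. We instead address the copies in superposition, and transfer the empirical distribution of their labels to the phases of some pointer qubits. Reading many probabilities from phases follows~\cite{vA,CHJ}. The pointers are arranged as in the binary tree mechanism for private counting~\cite{DNPR,CSS}.

Each chain has its own copies and pointers. Set
\[
L=\lceil\log_2(K+1)\rceil,\quad n=\lceil2\delta^{-2}\ln(200w)\rceil,\quad\theta=8L^{3/2}/\delta,\quad D=\lceil4\theta^2/\delta\rceil .
\]
Take $n$ copies of the data. Their state is the sum of the orthogonal vectors $y_J=y_{j_1}\otimes\dots\otimes y_{j_n}$ over label strings $J$.

Consider the dyadic intervals $I\subset\{1,\dots,2^L\}$ of lengths $1,2,\dots,2^{L-1}$. Every label lies in exactly $L$ of them. Every set $\{m+1,\dots,2^L\}$ with $m\ge1$ is a disjoint union of at most $L$ of them. Give each interval $D$ qubits in the state $\ket+$, and denote the computational basis states of all these qubits by sign strings $x=(x_{I,k})$. Define
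\[
g_x(j)=\frac1{\sqrt{LD}}\sum_{I\ni j}\sum_{k=1}^Dx_{I,k},\qquad\bar g=\frac1n\sum_{\nu=1}^ng_x(j_\nu).
\]
For each $j$, the average of $g_x(j)^2$ over $x$ is one. The algorithm applies the phase
\begin{equation}\label{eq:phase}
\ket x\,y_J\longmapsto e^{\ri\theta\bar g}\ket x\,y_J
\end{equation}
and measures the Pauli observable $-Y$ on every pointer.

\emph{Accuracy}---
Suppose for now that~\eqref{eq:phase} is exact. Since the $y_J$ are orthogonal, the outcomes are distributed as if $j_1,\dots,j_n$ had been drawn independently from $p$. Let $q_I$ be the fraction of these labels that lie in $I$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} says that the empirical distribution function deviates anywhere by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Thus, except with probability $1/100$, all the empirical versions of~\eqref{eq:tail} in all chains are accurate within $\delta/2$.

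Given $J$, each pointer of $I$ undergoes $e^{\ri\gamma q_IZ}$ with $\gamma=\theta/\sqrt{LD}$. The outcomes are independent signs with means $\sin(2\gamma q_I)$. Let $\hat q_I$ be the average outcome for $I$, divided by $2\gamma$. Let $\hat E_m$ be the sum of $\hat q_I$ over the intervals that make up $\{m+1,\dots,2^L\}$. Its bias relative to the empirical tail probability is at most $\sum_I(2\gamma)^2q_I^3/6\le\gamma^2\le\delta/4$.

The estimate $\hat E_m$ is a sum of at most $LD$ independent terms of modulus $1/(2\gamma D)$. By Hoeffding's inequality, it differs from its mean by more than $\delta/4$ with probability at most
\[
2\exp\big(-\delta^2\theta^2/(8L^2)\big)=2e^{-8L}.
\]
There are fewer than $2^L$ models, so all estimates are within $\delta$ except with probability $2/100$.

\emph{Applying the phase}---
We use a Cayley transform, as in the mean estimator of Kothari and O'Donnell~\cite{KO} and the simulation transducers of~\cite{CGWZ,BRSL}. Adjoin an index register $\ket\nu$, $1\le\nu\le n$, with uniform superposition $u$. Let $\Omega$ be the unitary that multiplies by
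\[
\frac{1+\ri g_x(j)}{1-\ri g_x(j)}
\]
when the pointers hold $x$ and copy number $\nu$ has label $j$. We first treat $\Omega$ as an oracle.

Fix $x$ and $J$, and omit the common factor $\ket x\,y_J$. Then $\Omega=(1+\ri G)(1-\ri G)^{-1}$ on the index register, where $G={\rm diag}(g_x(j_\nu))$ and $u^\dagger Gu=\bar g$. For $\eta>0$, consider the public amplitude $1-\ri\eta\bar g$ and the catalyst $\sqrt\eta(1-\ri G)u$. Apply $\Omega$ and then $2uu^\dagger-1$ to the catalyst. Its part orthogonal to $u$ is restored. The public amplitude and the coefficient of $u$ now form the pair
\[
(1,\sqrt\eta)+\ri\bar g\,(-\eta,\sqrt\eta).
\]
The two vectors displayed are known and orthogonal. Apply the reflection that fixes the first and negates the second. This restores the whole catalyst and leaves the public amplitude $1+\ri\eta\bar g$.

We have obtained a transducer for the phase $e^{2\ri\arctan(\eta\bar g)}$ whose known part does not depend on $x$ or $J$. Per unit of public amplitude, entry $\nu$ of its catalyst has squared modulus at most
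\begin{equation}\label{eq:flat}
\eta\,\big(1+g_x(j_\nu)^2\big)/n .
\end{equation}
Compose $t$ such steps, with $\eta=\theta/(2t)$. Since $|\bar g|\le\sqrt{LD}$, the total phase differs from $\theta\bar g$ by at most $\theta\eta^2(LD)^{3/2}/3$. We choose $t$ so that this is at most $1/(100w)$.

It remains to implement $\Omega$ on the total catalyst $v$, which is a sum over the step number, $x$, $J$ and $\nu$. Controlled on $\nu$, swap copy $\nu$ into the first position. The catalyst becomes $\sum_jy_j\otimes\phi_j$, where $\phi_j$ collects the terms with $j_\nu=j$. These terms are mutually orthogonal, and the weights of the labels of the other $n-1$ copies sum to one. Hence~\eqref{eq:flat} gives, for every $j$,
\[
\|\phi_j\|^2\le t\sum_{\nu=1}^n\frac\eta n\,\mathbb E_x\big[1+g_x(j)^2\big]=\theta .
\]
In particular $\|v\|^2\le\theta$. Now compute the label with algorithm 1, apply the known phase, erase the label and undo the swap. This takes $v$ to $\Omega v$ at cost at most $10\sqrt s\Lambda L\theta$.

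By facts (i) and (ii), all $w$ chains together cost at most $w\theta(1+10\sqrt s\Lambda L)$. Fact (iii) gives a circuit with error $1/100$ and
\begin{equation}\label{eq:stage2}
\cO\big(w\sqrt s\,\Lambda L^{5/2}/\delta\big)
\end{equation}
queries. This error and the phase error together raise the failure probability by at most $2/100$. We have proved~\eqref{eq:main} for $K\le w/\delta$.

\emph{Long chains}---
If $K>w/\delta$, we first shorten the chains. Put $c=\lceil2/\delta\rceil$. For each chain, label $n_0=\lceil c\ln(100wc)\rceil$ further copies and measure the labels. Algorithm 1 applies with $\beta=1$, so facts (i) and (iii) accomplish this within error $1/100$ using $\cO(wn_0\sqrt s\Lambda\log K)$ queries. This is the second term of~\eqref{eq:main}.

Think of each label as obtained from a uniform point of $[0,1]$ through the quantile function of $p$, and cut $[0,1]$ into $c$ equal cells. Except with probability $wce^{-n_0/c}\le1/100$, every cell is hit in every chain. In that event every interval of labels with probability above $\delta$ contains a sampled label.

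Keep only the models whose indices were sampled, together with the index $0$, for which $E_0=1$. If $m'$ is the largest kept index not exceeding $m$, then no sampled label lies in $(m',m]$. Therefore $0\le E_{m'}-E_m\le\delta$. The shortened chains still satisfy~\eqref{eq:Lambda}, because their increments are sums of consecutive old increments. They contain at most $wn_0$ models, so~\eqref{eq:stage2} applies with $L=\cO(\ell)$. Reporting $\hat E_{m'}$ for model $m$ gives error at most $2\delta$. Replacing $\delta$ by $\delta/2$ completes the proof of~\eqref{eq:main}. The number of copies is $w(n+n_0)$, as claimed.

Suppose that membership of a column in a model can be computed efficiently. Then the number of additional gates per query is polynomial in $w$, $1/\delta$, $\log(NMK\Lambda)$ and the bit length of the entries. Indeed, $n$, $t$ and the number of pointers are polynomial in $w/\delta$, and the known unitaries consist of swaps, arithmetic, uniform superpositions and controlled two-dimensional rotations.\\

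\emph{3. Optimality}---
Let $\delta\le1/100$ and $K\ge w$. The following worst-case bounds apply to every quantum algorithm that produces the output of algorithm 2. They hold even when $y$ is known exactly. In both, $\Lambda=\kappa$ satisfies~\eqref{eq:Lambda}.

{\flushleft\emph{Block-Encoded Access}: Let $\kappa\ge6\sqrt w$. There is a family of $K$ models in $w$ chains such that, for matrices with $\kappa^{-2}\le F^\dagger F\le1$, the number of queries must be}
\begin{equation}\label{eq:lower1}
\Omega\left(\frac{w\kappa}\delta\log^{5/2}\big(2\min\{K/w,1/\delta\}\big)\right).
\end{equation}

{\flushleft\emph{Sparse Access}: Let $s\ge5$, $\kappa\ge12$ and $w\le\min\{s,\kappa^2/2\}$. For $w$ disjoint models, each with independent columns and singular values in $[1/\kappa,1]$, the number of queries must be}
\begin{equation}\label{eq:lower2}
\Omega\big(w\sqrt s\,\kappa/\delta\big).
\end{equation}

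The proofs are in the appendices. In either construction the chains can be lengthened at will, by adding columns supported on new rows where $y$ vanishes. Bound~\eqref{eq:lower1} matches~\eqref{eq:main} within a constant factor when $w^2\le K\le\delta^{-\cO(1)}$. For one chain it does so whenever $\log K=\cO(\log^{3/2}(1/\delta))$.

The number of copies is also optimal for one chain. Take $F=(1,0)^t$ and $y=(\cos\varphi,\sin\varphi)^t$ with $\varphi=\pi/4$ or $\pi/4+3\delta$. The two errors differ by more than $2\delta$, while the $n$-copy states have overlap $\cos^n(3\delta)$. Hence $n=\Omega(\delta^{-2})$.

These results have some limitations. The bound $\Lambda$ must be supplied, and the copies for a chain are processed jointly. We do not claim that the number of copies is optimal for large $w$. The logarithmic factor is proved necessary only for block-encoded access, and the term $\ell\log(2K)$ in~\eqref{eq:main} is not matched when $K$ is very large.

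\emph{Remark}: The estimates hold simultaneously, so a model can be selected afterwards without further queries. For any penalty function, the model that minimizes $\hat E_T+{\rm penalty}(T)$ is within $2\delta$ of minimizing $E_T+{\rm penalty}(T)$. This remains true if the penalty is chosen after the estimates have been seen.

\appendix
\section{Lower Bound for Block-Encoded Access}

We hide one bit at each node of a tree and use a weighted adversary argument~\cite{Ambainis}. The Hilbert matrix plays a role similar to the one it has in ordered search~\cite{HNS}. Accumulating uncertainty down a tree is the strategy behind the $\log^{3/2}$ lower bounds for private counting~\cite{BDL,HL}. Auxiliary symbols are local to each appendix.

\emph{The instances}---
Let $\mu=2/\kappa$, and let $e\in\mathbb R^n$ be the uniform unit vector. Write $e_m$ for $e$ with all entries after the $m$th set to zero. For real $n\times n$ matrices $X_a$ with $\|X_a\|\le1/2$, define
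\[
F(\lambda^1,\dots,\lambda^w)=\mu\Big(\sum_a\lambda^a,\ (1+X_1)\lambda^1,\ \dots,\ (1+X_w)\lambda^w\Big),\qquad y=(e,0,\dots,0).
\]
The matrix $F_0$ obtained when all $X_a$ vanish has norm $\mu\sqrt{w+1}\le1/2$. It follows that $\kappa^{-2}\le F^\dagger F\le1$. Model $m$ of chain $a$ uses the first $m$ coordinates of $\lambda^a$.

Let $W$ be the leading $m\times m$ block of $X_a+X_a^t+X_a^tX_a$. The normal equations give $E_{a,m}=1-e_m^t(2+W)^{-1}e_m$. Here $2+W\ge1$, $\|W\|\le\frac52\|X_a\|$, and $(2+W)^{-1}=\frac12-\frac14W+\frac14W^2(2+W)^{-1}$. Therefore
\begin{equation}\label{eq:linear}
\Big|E_{a,m}-1+\frac m{2n}-\frac12e_m^tX_ae_m\Big|\le2\|X_a\|^2 .
\end{equation}

Choose the largest integer $L\ge1$ such that $n=2\cdot8^{2L}\le\min\{K/w,10^{-4}\delta^{-1/2}\}$. Then $L=\Theta(\log\min\{K/w,1/\delta\})$. The case in which no such $L$ exists is treated at the end.

At level $l$, cut $\{1,\dots,n\}$ into $2\cdot8^l$ equal consecutive blocks, with normalized indicator vectors $f_{l,k}$. The \emph{nodes} are the blocks $v=(l,k)$ with $L\le l<2L$ and $k>8^l$. Each node has eight children at the next level. A block of level $l$ has weight $\omega_v=8^{-l}$. The nodes of one level have total weight one, and all nodes together have weight $L$.

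Let $\chi_v$ be the unit vector that equals $|v|^{-1/2}$ on the first half of $v$ and $-|v|^{-1/2}$ on the second half. These vectors are orthonormal. Define also
\[
b_v=\sum_{k'\ne k}\frac{f_{l,k'}}{k-k'} .
\]
Hilbert's inequality~\cite{MV} says that the matrix with entries $1/(k-k')$ and zero diagonal has norm at most $\pi$. The matrix whose columns are all the $b_v$ therefore has norm at most $\pi\sqrt L$.

Let $\Delta_v$ be the tent function that vanishes outside $v$ and takes the value $2\min\{i,|v|-i\}/|v|$ at the $i$th point of $v$. Since $|v|/n=\omega_v/2$, we have $\chi_v^te_m=\frac12\sqrt{\omega_v/2}\,\Delta_v(m)$ for all $m$. For $m\in v$ we also have $b_v^te_m=\sqrt{\omega_v/2}\,h_v$, where $h_v=\sum_{i<k}1/i\ge\ln k\ge2L$.

For a bit string $z=(z_{a,v})$, set
\[
X_a=\sum_vz_{a,v}t_v\,\chi_vb_v^t,\qquad t_v=\frac{8h}{\omega_vh_v},\qquad h=\frac{6400\,\delta}L .
\]
Then $\omega_vt_v\le4h/L$, and $\|X_a\|\le\pi\sqrt L\max_vt_v\le hn\le0.64\sqrt\delta$. Equation~\eqref{eq:linear} becomes
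\begin{equation}\label{eq:tents}
\Big|E_{a,m}-1+\frac m{2n}-h\sum_vz_{a,v}\Delta_v(m)\Big|\le\delta .
\end{equation}

\emph{Progress per query}---
Put $\sin\vartheta_v=2\pi\mu\sqrt L\,t_v$ with $0\le\vartheta_v\le\pi/2$, which is possible by the bound just obtained. Then
\[
F=\tfrac12(2F_0)+\tfrac12A\,{\rm diag}(z_{a,v}\sin\vartheta_v)\,A'
\]
for known contractions $2F_0$, $A$ and $A'$. Let $O_z$ rotate a qubit through the angle $z_{a,v}\vartheta_v$, controlled on an index $(a,v)$. The usual product and linear combination of block-encodings give a block-encoding of $F$ with one controlled call to $O_z$. It therefore suffices to count calls to $O_z^{\pm1}$.

Defer all measurements, and let $\psi_z$ be the state of the algorithm. Write $z^{a,v}$ for $z$ with bit $(a,v)$ flipped. For uniformly random $z$, define
\[
\Phi=\mathbb E_z\sum_{a,v}\omega_v\|\psi_z-\psi_{z^{a,v}}\|^2 .
\]
Initially $\Phi=0$, and only oracle calls change it. The oracles for $z$ and $z^{a,v}$ differ only at the index $(a,v)$, and there by at most $\vartheta_v$. If $\Gamma_{a,v}$ projects onto that index, one call changes the corresponding squared distance by at most
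\[
2\vartheta_v\|\Gamma_{a,v}\psi_z\|\,\|\Gamma_{a,v}\psi_{z^{a,v}}\|\le\vartheta_v\big(\|\Gamma_{a,v}\psi_z\|^2+\|\Gamma_{a,v}\psi_{z^{a,v}}\|^2\big).
\]
Summing and averaging shows that one call increases $\Phi$ by at most
\begin{equation}\label{eq:progress}
2\max_v\omega_v\vartheta_v=\cO\Big(\frac h{\kappa\sqrt L}\Big)=\cO\Big(\frac\delta{\kappa L^{3/2}}\Big).
\end{equation}

\emph{Progress required}---
Fix a chain $a$. Given an output $\hat E$ and a string $z$, define
\[
\varepsilon(m)=\hat E_{a,m}-1+\frac m{2n}-h\sum_vz_{a,v}\Delta_v(m).
\]
For any block $v$, write the minimum and maximum of $\varepsilon$ on $v$ as $\sigma_v\mp\rho_v$. For a node $v$, let $Y_v$ be the value of $\sigma$ on its fourth child minus the value on its first child. Call the output \emph{good for} $(z,a,v)$ if $|Y_v|<h/4$.

The tent $\Delta_v$ is at least $3/4$ on the fourth child and at most $1/4$ on the first. With the output fixed, flipping $z_{a,v}$ thus changes $Y_v$ by at least $h/2$. No output is good for both $(z,a,v)$ and $(z^{a,v},a,v)$.

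Every child $c$ of $v$ satisfies $|\sigma_c-\sigma_v|\le\rho_v-\rho_c$. Hence $|Y_v|\le\sum_c(\rho_v-\rho_c)$, or equivalently
\[
\omega_v|Y_v|\le8\Big(\omega_v\rho_v-\sum_c\omega_c\rho_c\Big).
\]
If the output is correct for the input $z$, then $|\varepsilon|\le2\delta$ by~\eqref{eq:tents}. The sum over nodes telescopes and gives $\sum_v\omega_v|Y_v|\le16\delta$. The nodes for which a correct output is not good thus have total weight at most $64\delta/h=L/100$.

Now draw $z$ and $a$ uniformly, and draw $v$ with probability $\omega_v/L$. The output on input $z$ fails to be good for $(z,a,v)$ with probability at most $1/3+1/100$. The same is true with $z^{a,v}$ in place of $z$. The two sets of good outputs are disjoint, so the mean total variation distance between the two output distributions is at least $1-2(1/3+1/100)>0.3$. The Euclidean distance between the final states is at least this variation distance. By convexity, $\Phi\ge0.09\,wL$ at the end. Comparison with~\eqref{eq:progress} gives $\Omega(w\kappa L^{5/2}/\delta)$ calls, which is~\eqref{eq:lower1}.

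If no admissible $L$ exists, then $\min\{K/w,1/\delta\}$ is bounded by a constant. Take $n=1$ and $X_a=8\delta z_a$. By~\eqref{eq:linear}, the two values of $E_{a,1}$ differ by at least $4\delta-128\delta^2>2\delta$, so a correct output determines $z$. Use the same potential with unit weights and rotation angles $\cO(\delta/\kappa)$. It ends at $\Omega(w)$, and so $\Omega(w\kappa/\delta)$ calls are needed.

\section{Lower Bound for Sparse Access}

We encode a parity of search problems, as in the lower bound for linear systems in~\cite{BHK}. Put $q=\lfloor\kappa/12\rfloor$, $n=\lfloor1/(6\delta)\rfloor$ and $s'=\lfloor(s-1)/2\rfloor\ge2$.

Model $a$ consists of columns $(a,c,t)$ with $1\le c\le n$ and $1\le t\le3q$, which we view as $n$ paths. There are shared data rows $(c,t)$, and column $(a,c,t)$ has the entry $1/\kappa$ in row $(c,t)$. The vector $y$ is uniform on the data rows with $t\le q$ or $t>2q$, and zero elsewhere.

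Each pair of consecutive columns in a path is joined by a \emph{link}, which has $s'$ rows of its own. Exactly one of these rows is nonzero. It has the entries $1/4$ and $-\zeta/4$ in the two columns, with $\zeta=\pm1$. For the $q+1$ links that touch the middle third of a path, the position of this row and the sign $\zeta$ are unknown. All other links are known and have $\zeta=1$.

Each row and column has at most $s$ potentially nonzero entries, so the position lists can be chosen independently of the input. Also $\|F\|^2\le w/\kappa^2+1/4\le1$. The data rows ensure that each model has singular values at least $1/\kappa$.

Fix a model. By changing the signs of rows and columns, we can make every $\zeta$ in it equal to one. On each path, this multiplies the data in the last third by the product of the original signs. The contribution of that path to $1-E_a$ is therefore
\[
\frac1n\,y_\pm^t\big(1+\kappa^2{\cal L}/16\big)^{-1}y_\pm .
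\]
Here $\cal L$ is the Laplacian of a path with $3q$ vertices, and the unit vector $y_\pm$ is proportional to $1$, $0$, $\pm1$ on the three thirds.

The vector $y_+$ has squared overlap $2/3$ with the kernel of $\cal L$, so its contribution is at least $2/(3n)$. The vector $y_-$ is orthogonal to the kernel. The smallest nonzero eigenvalue is $4\sin^2(\pi/(6q))\ge4/(9q^2)$, so its contribution is at most $1/(5n)$. These two known values differ by more than $2\delta$. A correct output therefore reveals the number of negative paths in every model, and hence the product of all $G=wn(q+1)$ unknown signs.

The input can be regarded as $G$ groups of $s'$ symbols from $\{0,+1,-1\}$, with exactly one nonzero symbol in each group. A matrix query is simulated by $\cO(1)$ queries to these symbols. Relate two inputs if they differ in just one group, and there in both position and sign. Related inputs have opposite products, and each input has $m=G(s'-1)$ partners.

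Ambainis's bound~\cite{Ambainis} gives $\Omega(m/\sqrt{l})$ queries if the following holds: for each related pair and each symbol at which they differ, the numbers of partners of the two inputs that differ from them at that symbol have product at most $l$. Here the input with a zero at that symbol has one such partner, and the other input has $s'-1$. The number of queries is therefore $\Omega(G\sqrt{s'-1})=\Omega(w\sqrt s\,\kappa/\delta)$, which is~\eqref{eq:lower2}.

\end{document}
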